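\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\lVert#1\rVert_{\mathrm{av}}}
\newcommand{\core}[1]{\lVert#1\rVert_{\mathrm{core}}}
\newcommand{\rev}{^{\mathsf{r}}}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\begin{document}
\title{\bf Sharp Timescale Separation for Distributed Collision Avoidance in Uniformly Pointed Noncrossing Formations}
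\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a distributed control barrier function-based controller has to run, as a function of the team size, to track the centralized collision-avoidance program. We consider at most $N$ single-integrator robots in the obstacle-free plane, with bounded speeds and bounded Lipschitz nominal inputs, whose constraint graph stays noncrossing and pointed with uniform bounds on lengths and angles. Pointedness is the geometric form of the local feasibility assumption of Mestres, Nieto-Granda, and Cort\'es. For their controller, initialized at the optimum, with timescale $\tau$ and fixed regularization, the worst-case root-mean-square input error has order exactly $\min\{N^{3/2}\tau,\tau^{1/4}\}$. Multiplying the cost by a suitable constant improves this to $\min\{N\tau,\tau^{1/3}\}$. No deterministic controller that communicates with neighbors once every $\tau$ time units, and does not know the formation in advance, achieves a smaller order. The analysis rests on a sharp bound of order $N^{-1/2}$ for the conditioning of the rigidity matrix of such formations.
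\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) reduce collision avoidance in a robot team to a quadratic program whose constraints couple neighboring robots. The controller of Mestres, Nieto-Granda, and Cort\'es~\cite{MNC} splits each constraint between the robots involved and renegotiates the split through a fast dynamical system with time constant $\tau$. Under the assumptions in~\cite{MNC}, the constraints hold for every $\tau$, and the input is close to optimal if $\tau$ is small enough. Explicit bounds on $\tau$ are left there for future work. Such bounds decide whether the design scales, since $\tau$ sets the rate at which robots compute and communicate. We ask how small $\tau$ must be for $N$ robots to track the optimal input, and how much can be gained by changing the controller.

\subsubsection*{Literature Review}
Fixed splits of pairwise CBF constraints~\cite{WAE} are safe but in general suboptimal. The works~\cite{MC,TLJD} optimize the split while maintaining the constraints. In closed loop,~\cite{MNC,CNRCP} use singular perturbation arguments that yield no rate. Quantitative results are available when the constraint gradients of \emph{each agent} are linearly independent: finite-time convergence in~\cite{TLJD}, and contraction-based tracking bounds in~\cite{YP}. In the plane, this allows at most two constraints per robot. The work~\cite{LDD} preserves local feasibility without this condition, but leaves closed-loop optimality open. The general tracking bound in~\cite[Theorem 5.1]{VC} needs a strongly convex-concave saddle function and a bound on the speed of its saddle point. Here the Lagrangian is linear in the multipliers, and the speed of the saddle point grows with $N$. Lower bounds for online first-order methods appear in~\cite{MBD}, for problems unrelated to collision constraints. We know of no earlier sharp dependence on team size for distributed CBF controllers.

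We also draw on rigidity theory. Pointed noncrossing frameworks have no nonzero self-stress, by a theorem of Streinu~\cite{IS} based on the Maxwell--Cremona argument of~\cite{CDR}; see also~\cite{RSS,ORS}. This statement is qualitative, and we need a quantitative one. Our proof uses signed areas of force polygons, which appear in reciprocal diagrams~\cite{ORS} and as Serre's determinantal masses~\cite{DS}. Our extremal formation is the re-entrant honeycomb of cellular mechanics~\cite{GASR}. Balancing primal and dual speeds is a known means of acceleration~\cite{CP}, and indistinguishability is a standard tool for distributed lower bounds~\cite{NL}.

\subsubsection*{Statement of Contributions}
We study planar single integrators without obstacles, on time intervals where speeds are bounded, nominal inputs are bounded and Lipschitz, and the formation is noncrossing and pointed with uniform bounds on lengths and angles (Assumption~\ref{as:run}). Controllers are initialized at the optimum.

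The first contribution is geometric. The local feasibility assumption of~\cite{MNC} holds at a configuration exactly when it is pointed. For the formations above, we show that the constraint gradients of the centralized program are independent, with smallest singular value at least of order $N^{-1/2}$, however poorly connected the graph is. This order is attained.

The second contribution is the exact order of the worst-case root-mean-square input error. For the controller of~\cite{MNC} with fixed regularization, it is $\min\{N^{3/2}\tau,\tau^{1/4}\}$. In the Euclidean norm used in~\cite{MNC}, a small error $\delta$ is guaranteed precisely when $\tau$ is at most of order $\delta/N^2$.

The third contribution shows how far this can be improved. Rescaling the cost, which changes neither the optimizer nor the safety guarantee, gives the order $\min\{N\tau,\tau^{1/3}\}$. The same order is a lower bound for every deterministic controller with one round of neighbor communication per $\tau$ time units and no prior knowledge of the formation, even with unlimited computation and message size. The lower bounds are realized by closed-loop trajectories with constant nominal inputs and no disturbances. All results concern the input error; we do not study convergence of the positions to a goal.

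\section{Preliminaries}

This section fixes notation and the class of formations.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm in $\real^2$ and $\norm{\cdot}$ for that of a stacked vector. For a team of $n$ robots, $\av{\cdot}=n^{-1/2}\norm{\cdot}$. For $a,b\in\real^2$, $a\times b=\det(a,b)$. For scalars, $(a)_+=\max\{a,0\}$, and $[a]_\lambda^+$ equals $a$ if $\lambda>0$ and $(a)_+$ if $\lambda=0$. Throughout, we fix
\[
\alpha,d>0,\quad D\ge3d,\quad 0<\theta\le\pi/6,\quad V\ge(\alpha+7)d .
\]
The positive constants $c$, $C$, and those implicit in $O(\cdot)$ depend only on these five parameters and may change from line to line.

\subsubsection*{Planar Frameworks}
A formation is a connected undirected graph $\Gc$ on $n\ge2$ robots with positions $p_i\in\real^2$. Edges are drawn as segments, $\Nc_i$ is the set of neighbors of $i$, and $p_{ij}=p_j-p_i$. Robot $i$ is \emph{pointed} if the vectors $p_{ij}$, $j\in\Nc_i$, lie in an open half-plane bounded by a line through the origin. The formation is \emph{noncrossing} if two edges meet only at a common endpoint. It is \emph{regular} if
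\begin{enumerate}
\item any two robots are at distance at least $d$, and every edge has length at most $D$;
\item the edges at each robot lie in a sector of opening $\pi-\theta$, and any two of them make an angle of at least $\theta$.
\end{enumerate}
In a regular formation all robots are pointed and have degree at most $\pi/\theta$. For a vector $\mu=(\mu_{ij})$ indexed by ordered pairs of neighbors, let
\[
\mu\rev_{ij}=\mu_{ji},\qquad (A\mu)_i=\sum_{j\in\Nc_i}\mu_{ij}p_{ij}.
\]
On vectors with $\mu=\mu\rev$, the map $A$ is the transpose of the rigidity matrix, up to sign. Its kernel there consists of the \emph{self-stresses}.

\section{Problem Statement}

The robots have dynamics $\dot p_i=u_i$, which also describes the look-ahead point of a unicycle. Robot $i$ has a nominal input $w_i(t)$, possibly a feedback law evaluated along the trajectory.

\subsubsection*{Collision constraints}
For $j\in\Nc_i$, let
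\[
g_{ij}(p,u_i)=p_{ij}^Tu_i-\tfrac{\alpha}{4}\big(|p_{ij}|^2-d^2\big).
\]
The CBF condition $\dot h\ge-\alpha h$ for $h=|p_{ij}|^2-d^2$ reads $g_{ij}+g_{ji}\le0$. With constraint mismatch variables $z_{ij}$, regularization $\epsilon\in[0,1]$, and weight $\kappa\in(0,1]$, the network problem is
\begin{align}\label{eq:qp}
&\min_{u,z}\ \tfrac{\kappa}{2}\big(\norm{u-w}^2+\epsilon\norm{z}^2\big)\\
\notag&\ \text{s.t.}\ \ g_{ij}(p,u_i)+z_{ij}-z_{ji}\le0\quad\text{for all } i \text{ and } j\in\Nc_i .
\end{align}
We call $(p,w)$ its \emph{data}. The optimal input $u^\epsilon$ does not depend on $\kappa$, and $u^0$ is the input closest to $w$ that satisfies the CBF conditions. We write $\Lc(y)$ for the Lagrangian, where $y=(x,\lambda)$, $x=(\gamma,z)$, and $\gamma$ stands for $u$.

\subsubsection*{Distributed controller}
Let $\bar u_i$ be the projection of $w_i$ onto
\begin{equation}\label{eq:local}
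\{u_i:\ g_{ij}(p,u_i)+z_{ij}-z_{ji}\le0,\ j\in\Nc_i\}.
\end{equation}
For $\tau,\epsilon\in(0,1]$, we consider absolutely continuous solutions of
\begin{subequations}\label{eq:flow}
\begin{align}
\tau\dot\gamma&=-\kappa(\gamma-w)-A\lambda,\\
\tau\dot z&=-\kappa\epsilon z-(\lambda-\lambda\rev),\\
\tau\dot\lambda_{ij}&=[g_{ij}(p,\gamma_i)+z_{ij}-z_{ji}]^+_{\lambda_{ij}},\\
\dot p&=\bar u,
\end{align}
\end{subequations}
with $y(0)$ a saddle point of $\Lc$. For $\kappa=1$ this is the scheme of~\cite[Section IV]{MNC} applied to single integrators, up to a choice of units. Adding the two inequalities of an edge in~\eqref{eq:local} shows that $\bar u$ satisfies the CBF conditions for all $\tau$ and $\kappa$.

\subsubsection*{Tracking error}
A closed-loop trajectory on an interval $[0,T]$ is an \emph{admissible run} if it satisfies the following.

\begin{assumption}\longthmtitle{Admissible runs}\label{as:run}
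The formation is regular and noncrossing at every $t\in[0,T]$. Each $p_i$ and $w_i$ is $V$-Lipschitz in time, and $|w_i|\le V$.
\end{assumption}
\smallskip

The \emph{error} of a run of~\eqref{eq:flow} is the essential supremum of $\av{\bar u(t)-u^\epsilon(t)}$, where $u^\epsilon(t)$ is computed from the current data. Let $E(N,\tau,\kappa,\epsilon)$ be the supremum of the error over admissible runs of any duration with at most $N$ robots. Our goal is to determine its order. The answer involves
\[
B(N,\sigma)=\min\{N^{3/2}\sigma,\sigma^{1/4}\},\quad \kappa_*=\max\{N^{-1/2},\tau^{1/3}\}.
\]
If $s=\min\{\sqrt N,(\kappa\tau)^{-1/4}\}$, then
\begin{equation}\label{eq:s}
B(N,\kappa\tau)=\kappa\tau s^3,\qquad \kappa s\ge1\ \text{ for }\kappa\ge\kappa_* .
\end{equation}
For $\kappa=\kappa_*$ we have $\kappa s=1$, and hence $B(N,\kappa_*\tau)=\min\{N\tau,\tau^{1/3}\}$.

\section{Geometry of the Feasibility Assumption}

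Assumption~3 in~\cite{MNC} asks that the local problems be feasible for every $z$. We first identify what this means at a given configuration, and then derive a global consequence.

\begin{lemma}\longthmtitle{Local problems}\label{lem:local}
The set~\eqref{eq:local} is nonempty for every $z$ if and only if robot $i$ is pointed. In a regular formation,
\begin{enumerate}
\item $\norm{\lambda}\le C\norm{A\lambda}$ for all $\lambda\ge0$;
\item the projection of $a\in\real^2$ onto $\{u_i:p_{ij}^Tu_i\le\beta_j,\ j\in\Nc_i\}$ is $C$-Lipschitz in $(a,\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $z$ varies, the offsets $\beta_j$ in~\eqref{eq:local} take all values. Feasibility with all $\beta_j=-1$ implies pointedness. Conversely, if $p_{ij}^Tu_i<0$ for all $j$, a large multiple of $u_i$ is strictly feasible. For (i), the component of $(A\lambda)_i$ along the bisector of the sector at $i$ is at least $d\sin(\theta/2)\sum_j\lambda_{ij}$. For (ii), the projection is continuous by strict feasibility. By the KKT conditions and Carath\'eodory's theorem, it equals the projection of $a$ onto an affine set defined by at most two of the constraints. Since $|p_{ij}\times p_{ik}|\ge d^2\sin\theta$ for $j\ne k$, it is a continuous selection of finitely many linear maps of norm at most $C$.
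\end{proof}

Part (i) says nothing about differences of multipliers, which have mixed signs. A robot with three neighbors always has dependent constraint gradients. The next result shows that these local dependencies cannot be assembled into an accurate global one.

\begin{theorem}\longthmtitle{Conditioning of pointed noncrossing formations}\label{thm:rigidity}
In a regular noncrossing formation of $n$ robots,
\[
\norm{\mu}\le C\sqrt n\,\norm{A\mu}\quad\text{whenever }\mu=\mu\rev .
\]
\end{theorem}
\begin{proof}
Let $F_{ij}=\mu_{ij}p_{ij}=-F_{ji}$ and $f_i=\sum_jF_{ij}=(A\mu)_i$. Rotate the axes so that the robots have distinct abscissas. For an edge $e=\{i,j\}$ with left endpoint $i$, put $F_e=F_{ij}$. For a vertical line that contains no robot, define
\[
S=\sum_{e\text{ below }e'}F_e\times F_{e'},
\]
summing over pairs of edges that meet the line. Sweep the line from left to right. Then $S$ starts and ends at zero. Because edges do not cross, it changes only when the line passes a robot.

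We first compute the jump at robot $i$. List the vectors $F_{ij}$ as $F_1,\dots,F_k$, in the counterclockwise order of their edges starting from the downward direction. The first $l$ edges go to the right and are listed from bottom to top. The others go to the left and are listed from top to bottom. Let $U$ and $W$ be the sums of $F_e$ over the edges passing strictly below and strictly above $p_i$. The jump is
\begin{align*}
&\sum_{a<b\le l}F_a\times F_b+\sum_{l<a<b}F_a\times F_b+(U-W)\times f_i\\
&\qquad=\sum_{a<b}F_a\times F_b+\Big(U-W-\sum_{a\le l}F_a\Big)\times f_i .
\end{align*}
Moving an initial block with sum $Z$ to the end of the list changes $\sum_{a<b}F_a\times F_b$ by $-2Z\times f_i$. We relabel in this way so that the list starts at the first edge of the sector at $i$, and call the resulting sum $q_i$. The jump is then at most $q_i+3|f_i|M_i$, where $M_i$ is the sum of $|F_e|$ over all edges that meet the vertical line through $p_i$.

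Next we bound $q_i$. In positively oriented orthonormal coordinates whose first axis bisects the sector, $F_a=\xi_a(1,\sigma_a)$, where $|\sigma_a|\le\cot(\theta/2)$ and $\sigma_{a+1}-\sigma_a\ge\theta$. With $X_a=\xi_1+\dots+\xi_a$,
\[
q_i=\sum_{a<b}\xi_a\xi_b(\sigma_b-\sigma_a)=\sum_{a<k}(\sigma_{a+1}-\sigma_a)X_a(X_k-X_a).
\]
We have $|X_k|\le|f_i|$, $|X_a|\le M_i$, and $\sum_a\xi_a^2\le4\sum_aX_a^2$. Therefore
\[
q_i\le-\theta\sum_{a\le k}X_a^2+C|f_i|M_i\le-c\sum_{a}|F_a|^2+C|f_i|M_i .
\]
The jumps add up to zero, so
\begin{equation}\label{eq:sweep}
\sum_e|F_e|^2\le C\sum_i|f_i|M_i .
\end{equation}

Finally, average~\eqref{eq:sweep} over the rotation of the axes. The right-hand side becomes $C\sum_{i,e}K_{ie}|f_i||F_e|$, where $K_{ie}$ is the fraction of lines through $p_i$ that meet $e$. If $j$ is an endpoint of $e$, then $K_{ie}\le C/(d+|p_{ij}|)$, as $e$ has length at most $D$. A disk of radius $r$ contains at most $(1+2r/d)^2$ robots. Ordering the robots by their distance to $p_i$ thus gives
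\[
\sum_j\frac1{d+|p_{ij}|}\le\frac2d\sum_{k=1}^nk^{-1/2}\le C\sqrt n .
\]
Since degrees are bounded, all row and column sums of $(K_{ie})$ are at most $C\sqrt n$, and so is its operator norm. Hence $\norm{F}^2\le C\sqrt n\norm{f}\norm{F}$, and $|F_{ij}|\ge d|\mu_{ij}|$ completes the proof.
\end{proof}

\begin{remark}\longthmtitle{Role of crossings}
The theorem fails if edges may cross: a square of side $d$ with both diagonals is regular and has a nonzero self-stress. On the other hand, noncrossing graphs arise naturally, by an identity used in~\cite{RSS}. Suppose the segments $p_1p_2$ and $p_3p_4$ share an interior point. Choose $\beta_1,\beta_2>0>\beta_3,\beta_4$ with $\sum\beta_i=0$ and $\sum\beta_ip_i=0$. Then, for every $u$,
\[
\sum_{i<j}\beta_i\beta_j(g_{ij}+g_{ji})=-\tfrac{\alpha d^2}{4}\sum_i\beta_i^2<0 .
\]
If $u$ satisfies the CBF conditions of all six pairs, those of $\{1,2\}$ and $\{3,4\}$ therefore cannot both be active. \demo
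\end{remark}

\section{Analysis of the Controller: Sufficient Timescale Separation}

In this section we bound the error from above. Given data and a point $y$ with $\lambda\ge0$, we call $v=(v_x,v_\lambda)$ a \emph{residual} of $y$ if $v_x=-\nabla_x\Lc(y)$ and $v_\lambda\ge\nabla_\lambda\Lc(y)$, with equality in the components where $\lambda_{ij}>0$. Saddle points are the points with residual zero. Along~\eqref{eq:flow}, $v(t)=\tau\dot y(t)$ is a residual for almost every $t$. We let $\norm{x}_\epsilon^2=\norm{\gamma}^2+\epsilon\norm{z}^2$.

\begin{lemma}\longthmtitle{Approximate saddle points}\label{lem:res}
Let the formation be regular and noncrossing and $\epsilon\in[0,1]$. Let $y,y'$ have residuals $v,v'$ for the same data, and let $\Delta$ denote unprimed minus primed quantities. Then
\begin{align}
\kappa\norm{\Delta x}_\epsilon^2&\le-\Delta v^T\Delta y,\label{eq:mono}\\
|\Lc(y)-\Lc(y')|&\le(\norm{v}+\norm{v'})\norm{\Delta y},\label{eq:value}\\
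\norm{\Delta\lambda}&\le C\sqrt n\,(\kappa\norm{\Delta x}_\epsilon+\norm{\Delta v}),\label{eq:dual}\\
\norm{\lambda}&\le C(\kappa\norm{\gamma-w}+\norm{v}),\label{eq:lam}\\
\norm{\bar u-\gamma}&\le C\norm{v}/\kappa .\label{eq:ubar}
\end{align}
\end{lemma}
\begin{proof}
Put $\sigma=v_\lambda-\nabla_\lambda\Lc(y)$, so that $\sigma\ge0$ and $\sigma^T\lambda=0$, and define $\sigma'$ likewise. Expanding gives $-\Delta v^T\Delta y=\kappa\norm{\Delta x}_\epsilon^2+\sigma^T\lambda'+\sigma'^T\lambda$, which proves~\eqref{eq:mono}. Convexity in $x$ gives $\Lc(x,\lambda)-\Lc(x',\lambda)\le-v_x^T\Delta x$, and linearity in $\lambda$ gives $\Lc(x',\lambda)-\Lc(x',\lambda')\le v_\lambda'^T\Delta\lambda$. Adding, and then exchanging $y$ and $y'$, proves~\eqref{eq:value}. Next,
\begin{equation}\label{eq:stat}
\begin{aligned}
A\Delta\lambda&=-\kappa\Delta\gamma-\Delta v_\gamma,\\
\Delta\lambda-\Delta\lambda\rev&=-\kappa\epsilon\Delta z-\Delta v_z .
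\end{aligned}
\end{equation}
Since $\norm{A}\le C$, Theorem~\ref{thm:rigidity} applied to $\Delta\lambda+\Delta\lambda\rev$ proves~\eqref{eq:dual}. Lemma~\ref{lem:local}(i) gives~\eqref{eq:lam}. Finally, $\gamma_i$ satisfies, with multipliers $\lambda_{ij}/\kappa$, the KKT conditions for projecting $w_i-v_{\gamma_i}/\kappa$ onto the set~\eqref{eq:local} with right-hand sides $v_{\lambda_{ij}}$ in place of zero. Lemma~\ref{lem:local}(ii) gives~\eqref{eq:ubar}.
\end{proof}

We also need to change data. Suppose that $\av{\gamma}+\av{\lambda}\le C$ and that each $p_i$ and $w_i$ moves by at most $Vh$, between regular formations. From the formula for $\Lc$,
\begin{equation}\label{eq:data}
\av{\nabla\Lc_{\rm new}(y)-\nabla\Lc_{\rm old}(y)}\le Ch,
\end{equation}
and $\nabla_z\Lc$ does not change. A residual for the old data therefore becomes one for the new data after a correction of this size, with no $z$ component.

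\begin{lemma}\longthmtitle{Evolution of the residual}\label{lem:vel}
Consider an admissible run of~\eqref{eq:flow} along which $\av{\gamma}+\av{\lambda}\le C$. For almost all $t'<t$,
\begin{align}
&\av{v(t)}\le Ct,\qquad\av{y(t)-y(0)}\le Ct^2/\tau,\label{eq:start}\\
&\av{v(t)}\le\av{v(t')}+C(t-t'),\label{eq:growth}\\
&\kappa\epsilon\int_{t'}^t\av{v_x}^2\le\frac\tau2\av{v(t')}^2+C\tau\int_{t'}^t\av{v}.\label{eq:diss}
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{eq:data}, $y(0)$ has a residual of averaged norm at most $Ct$ for the data at time $t$. Thus~\eqref{eq:mono} gives $\tau\frac{d}{dt}\av{y(t)-y(0)}\le Ct$, which proves the second bound in~\eqref{eq:start} for all $t$. Let $Y_h(t)=\tau(y(t+h)-y(t))/h$. Applying~\eqref{eq:mono} and~\eqref{eq:data} to $y(t+h)$ and $y(t)$ yields
\[
\frac\tau2\frac{d}{dt}\av{Y_h}^2\le-\kappa\epsilon\av{(Y_h)_x}^2+C\tau\av{Y_h}.
\]
Hence~\eqref{eq:growth} and~\eqref{eq:diss} hold with $Y_h$ in place of $v$. The function $y$ is Lipschitz, so $Y_h\to v$ boundedly and almost everywhere as $h\downarrow0$. Moreover $\av{Y_h(0)}\le Ch$. Passing to the limit proves the remaining claims.
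\end{proof}

\begin{theorem}\longthmtitle{Upper bound on the error}\label{thm:upper}
For $N\ge2$, $\tau,\epsilon\in(0,1]$, and $\kappa\in[\kappa_*,1]$,
\[
E(N,\tau,\kappa,\epsilon)\le C\epsilon^{-3/2}B(N,\kappa\tau).
\]
\end{theorem}
\begin{proof}
Take $s$ as in~\eqref{eq:s} and put $r_0=\kappa\tau s^2$, so that $B(N,\kappa\tau)=sr_0$. Since $(u,z)=0$ is feasible in~\eqref{eq:qp}, $\av{u^\epsilon}\le2V$, and the error is at most $3V$. We may therefore assume $sr_0\le c_0\epsilon$, with a small constant $c_0$ chosen below.

First we show that if $y,y'$ have residuals of averaged norm at most $r$ for the same data, and $\av{\gamma},\av{\gamma'}\le C$, then
\begin{equation}\label{eq:eb}
Y:=\av{y-y'}\le C\kappa s^2(r/\epsilon+r_0).
\end{equation}
By~\eqref{eq:mono}, $\av{\Delta x}\le\sqrt{2rY/(\kappa\epsilon)}$. If $s=\sqrt N$, then~\eqref{eq:dual} and $\kappa s\ge1$ give $Y\le Cs\sqrt{\kappa rY/\epsilon}+Csr$, which implies~\eqref{eq:eb}. Otherwise $s^2r_0=1$, and~\eqref{eq:lam} gives $Y\le\sqrt{2rY/(\kappa\epsilon)}+C(\kappa+r)$. This also implies~\eqref{eq:eb}, because $1\le1/\kappa\le\kappa s^2$.

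Next we bound the residual. By~\eqref{eq:lam} and~\eqref{eq:ubar}, there is a constant $C_0$ such that
\begin{equation}\label{eq:boot}
\av{\gamma}+\av{\lambda}\le C_0(1+\av{v}/\kappa)
\end{equation}
almost everywhere, and such that the left-hand side is at most $C_0$ at $t=0$. Let $[0,T']$ be the largest initial interval of the run on which it is at most $3C_0$. Let $\rho$ be the essential supremum of $\av{v}$ there. We claim that $\rho\le Cr_0/\epsilon$.

Assume $\rho>0$, and choose times outside the null set excluded in Lemma~\ref{lem:vel}. Take $t_1$ with $\av{v(t_1)}\ge3\rho/4$. By~\eqref{eq:start} and~\eqref{eq:growth}, for a small constant $\eta$ there is $t_0\ge0$ with $\eta\rho/2\le t_1-t_0\le\eta\rho$ and $\av{v}\ge\rho/2$ almost everywhere on $[t_0,t_1]$. Let $\Lc_0$ be the Lagrangian with the data frozen at $t_0$. For the current data, $\nabla\Lc^Tv=\norm{v_\lambda}^2-\norm{v_x}^2$. By~\eqref{eq:data}, on $[t_0,t_1]$ we thus have
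\[
\frac\tau n\frac d{dt}\Lc_0(y(t))\ge\av{v}^2-2\av{v_x}^2-C\eta\rho^2 .
\]
Fix $\eta$ so that $C\eta\le1/8$, integrate, and use~\eqref{eq:diss} to get
\[
c\rho^3\le\frac{C\tau\rho^2}{\kappa\epsilon}+\frac\tau n\big|\Lc_0(y(t_1))-\Lc_0(y(t_0))\big| .
\]
Both endpoints have residuals of averaged norm at most $C\rho$ for the frozen data. By~\eqref{eq:value} and~\eqref{eq:eb}, the last term is at most $C\rho r_0(\rho/\epsilon+r_0)$. Since $\tau/\kappa\le r_0$, we obtain $\rho^2\le C(r_0\rho/\epsilon+r_0^2)$, which proves the claim.

It follows that $\rho/\kappa\le Csr_0/\epsilon\le Cc_0$. Choose $c_0$ so that this is at most one. The left-hand side of~\eqref{eq:boot} is then at most $2C_0$ on $[0,T']$, so this interval is the whole run. Finally, apply~\eqref{eq:mono} and~\eqref{eq:eb} to $y(t)$ and a saddle point for the data at time $t$:
\[
\av{\gamma-u^\epsilon}^2\le C\rho s^2(\rho/\epsilon+r_0)\le Cs^2r_0^2/\epsilon^3 .
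\]
Together with~\eqref{eq:ubar}, this proves the result.
\end{proof}

\section{Lower Bounds: Necessary Timescale Separation}

Here we construct formations in which the optimal input changes $\sqrt n$ times faster than the data, and show that controllers cannot keep up with it.

\subsection{The Re-entrant Honeycomb}
Let
\begin{gather*}
a_0=(0,2d),\quad a_1=\tfrac{2d}5(-3,1),\quad a_2=\tfrac{2d}5(3,1),\\
(\omega_0,\omega_1,\omega_2)=(-2,5,5),\quad b=(0,\tfrac{3\alpha d}4).
\end{gather*}
Direct computation gives
\begin{equation}\label{eq:id}
\sum_k\omega_ka_k=0,\quad\sum_k\omega_k=8,\quad a_k^Tb=\tfrac\alpha2(|a_k|^2-d^2).
\end{equation}
Let $e_0=0$ and let $e_1,e_2$ be the standard basis of $\mathbb Z^2$. For $\nu\in\mathbb Z^2$, place a robot $P_\nu$ at $\nu_1(a_0-a_1)+\nu_2(a_0-a_2)$, and a robot $Q_\nu$ at that point plus $a_0$. For $k=0,1,2$, join $P_\nu$ to $Q_{\nu-e_k}$ by an edge of \emph{type} $k$, whose edge vector is $a_k$. The formation $\Hc_m$ is induced by the robots with $|\nu|_\infty\le2m$, and $p^\circ$ denotes its positions. It is connected and has $n=2(4m+1)^2\le50m^2$ robots. Its \emph{core} consists of the robots $Q_\nu$ with $|\nu|_\infty\le m$, and $\core{\cdot}$ is the Euclidean norm restricted to them.

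In units of $2d/5$, the vertical edges at abscissa $3l$ occupy the heights $[4l,4l+5]$ modulo $8$. In each strip between consecutive such lines, the slanted edges occupy the disjoint height intervals $[4j,4j+1]$, $j\in\mathbb Z$. Hence $\Hc_m$ is noncrossing. Robots are at least $6d/5$ apart, edges have length at most $2d$, and $a_1,a_2$ make an angle $\arctan3\approx71.6^\circ$ with $a_0$. All conditions for regularity hold strictly. By periodicity, the formation stays regular and noncrossing if each robot moves by at most a small constant.

Let $u_i^\circ=b/2$ for the robots $P_\nu$ and $u_i^\circ=-b/2$ for the robots $Q_\nu$. We use the constant nominal inputs
\begin{equation}\label{eq:nom}
w_i=u_i^\circ+\sum_{j\in\Nc_i}p^\circ_{ij}.
\end{equation}
Then $|w_i|\le V$ and $|u_i^\circ|+d\le V$. By~\eqref{eq:id}, $g_{ij}(p^\circ,u_i^\circ)=0$ for every ordered pair of neighbors. Thus $y^\circ=(u^\circ,0,\kappa\mathbf1)$ is a saddle point at $p^\circ$ for all $\kappa$ and $\epsilon$.

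Under $u^\circ$ the two sublattices slide past each other. The next result shows that keeping the constraints tight then takes a correction that accumulates across the formation.

\begin{proposition}\longthmtitle{Rapid change of the optimizer}\label{prop:fast}
There are constants $m_0,c_1,c_2,C_2>0$ with the following property. Let $m\ge m_0$, $\epsilon\in[0,1]$, $0\le t\le c_1/m^2$, and
\begin{equation}\label{eq:tube}
\norm{p-p^\circ-tu^\circ}\le d\,t .
\end{equation}
Then $p$ is regular and noncrossing, and its optimizer satisfies
\[
c_2m^2t\le\core{u^\epsilon-u^\circ}\le\norm{u^\epsilon-u^\circ}\le C_2m^2t .
\]
\end{proposition}
\begin{proof}
Each robot is within $Vt$ of $p_i^\circ$, which gives the first claim for small $c_1\le1$. Take $\kappa=1$ and a saddle point $(u^\epsilon,z,\lambda)$ at $p$. Put
\[
\delta=m^2t,\quad\chi=u^\epsilon-u^\circ,\quad\mu=\lambda-\mathbf1,\quad X=\norm{(\chi,z)}_\epsilon .
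\]
By~\eqref{eq:data}, $y^\circ$ has a residual at $p$ of norm at most $Cmt$ with no $z$ component. From~\eqref{eq:mono} and~\eqref{eq:dual},
\[
X^2\le Cmt(X+\norm\mu),\qquad\norm\mu\le Cm(X+mt).
\]
Hence $X\le C\delta$ and $\norm\mu\le Cm\delta$, which proves the upper bound. Let $A^\circ$ be the map $A$ at $p^\circ$. Using~\eqref{eq:stat} and $\norm{A-A^\circ}\le Ct$, we also get
\begin{equation}\label{eq:small}
\norm{A^\circ\mu}+\norm{\mu-\mu\rev}\le C\delta .
\end{equation}

Some constraints may have become inactive, so we next build a test function that avoids them. Robots with $|\nu|_\infty<2m$ have degree three. The only linear relation among $a_0,a_1,a_2$, up to scale, is the one in~\eqref{eq:id}. Each such robot $i$ therefore has a number $\psi_i$ with
\[
|\mu_{ij}-\psi_i\omega_k|\le C|(A^\circ\mu)_i|\quad\text{if }\{i,j\}\text{ has type }k .
\]
For two adjacent such robots, it follows that
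\[
|\psi_i-\psi_j|\le C\big(|(A^\circ\mu)_i|+|(A^\circ\mu)_j|+|\mu_{ij}-\mu_{ji}|\big).
\]
Write $\psi_\nu$ for the value at $P_\nu$. Both $P_\nu$ and $P_{\nu+e_k}$ are adjacent to $Q_\nu$. With sums over $|\nu|_\infty\le m$ and $k=1,2$,~\eqref{eq:small} and the bound on $\norm\mu$ give
\[
\sum_{\nu,k}(\psi_{\nu+e_k}-\psi_\nu)^2\le C\delta^2,\qquad\sum_\nu\psi_\nu^2\le Cm^2\delta^2 .
\]
Define $\phi_\nu=(1-|\nu|_\infty/m)(1-10|\psi_\nu|)_+$ for $|\nu|_\infty<m$, and $\phi_\nu=0$ otherwise. The first factor has increments at most $1/m$ and sum $(4m^2-1)/3\ge m^2$. For small $c_1$, we obtain
\begin{equation}\label{eq:test}
\begin{gathered}
\sum_{\nu,k}(\phi_{\nu+e_k}-\phi_\nu)^2\le C,\\
\sum_\nu\phi_\nu\ge m^2-10\sum_\nu|\psi_\nu|\ge m^2/2 .
\end{gathered}
\end{equation}
If $\phi_\nu>0$, every edge $\{i,j\}$ at $P_\nu$ has $|\mu_{ij}|,|\mu_{ji}|\le\frac12+C\delta<1$. Both its multipliers are positive, so $g_{ij}+g_{ji}=0$ at $(p,u^\epsilon)$.

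Finally we combine these equalities. For $i=P_\nu$ and $j=Q_{\nu-e_k}$,~\eqref{eq:tube} gives $p_{ij}=a_k-tb+\zeta_{\nu k}$ with $\norm\zeta\le Ct$. By the last identity in~\eqref{eq:id},
\begin{align*}
g_{ij}+g_{ji}={}&a_k^T(\chi_i-\chi_j)-t|b|^2+\alpha t\,a_k^Tb\\
&+O\big(|\zeta_{\nu k}|+t|\chi_i-\chi_j|+t^2\big).
\end{align*}
Multiply by $\phi_\nu\omega_k$ and sum over $\nu$ and $k=0,1,2$. The left-hand side vanishes. The terms $a_k^T\chi_i$ and $\alpha ta_k^Tb$ cancel by~\eqref{eq:id}, and the remainders add up to $O(mt)$ by Cauchy--Schwarz. Collecting the coefficient of each $\chi_{Q_\nu}$ and using~\eqref{eq:id} again,
\begin{multline*}
8t|b|^2\sum_\nu\phi_\nu\\
=-\sum_{|\nu|_\infty\le m}\sum_{k=1,2}\omega_k(\phi_{\nu+e_k}-\phi_\nu)\,a_k^T\chi_{Q_\nu}+O(mt).
\end{multline*}
By~\eqref{eq:test}, $4|b|^2m^2t\le C\core\chi+Cmt$. The lower bound follows if $m_0$ is large enough.
\end{proof}

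\begin{remark}\longthmtitle{Sharpness of Theorem~\ref{thm:rigidity}}
Give the edge of type $k$ at $P_\nu$ the weight $(1-|\nu|_\infty/m)_+\omega_k$ in both orientations. This vector $\mu$ has $\norm\mu\ge cm$. By~\eqref{eq:id}, $A^\circ\mu$ vanishes at each $P_\nu$ and is $O(1/m)$ at each $Q_\nu$, so $\norm{A^\circ\mu}\le C$. The factor $\sqrt n$ is thus optimal. \demo
\end{remark}

\subsection{Saddle-Point Controllers}

\begin{theorem}\longthmtitle{Lower bound on the error}\label{thm:lower}
There are constants $N_0,\tau_0>0$ such that, for $N\ge N_0$, $\tau\le\tau_0$, and $\kappa,\epsilon\in(0,1]$,
\[
E(N,\tau,\kappa,\epsilon)\ge cB(N,\bar\kappa\tau),\qquad\bar\kappa=\max\{\kappa,\kappa_*\}.
\]
The same bound holds if the error is measured against $u^0$.
\end{theorem}
\begin{proof}
Let $s=\min\{\sqrt N,(\bar\kappa\tau)^{-1/4}\}$ and $m=\lfloor s/8\rfloor$. Then $\Hc_m$ has at most $N$ robots, and $m$ exceeds any given constant for suitable $N_0,\tau_0$. For a small constant $\eta$, put $T=\eta^2\bar\kappa\tau m^2$, so that $m^2T\le\eta^2\le c_1$.

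Start~\eqref{eq:flow} at $(p^\circ,y^\circ)$ with the nominal inputs~\eqref{eq:nom}. As in the proof of Lemma~\ref{lem:local}, $\bar u$ is a continuous selection of finitely many smooth functions of $(p,z)$. It is thus locally Lipschitz, and a local solution exists~\cite{NZ}. Consider the largest initial subinterval of $[0,T]$ on which
\begin{equation}\label{eq:stay}
\norm{\bar u-u^\circ}\le d,\qquad\av{y-y^\circ}\le1 .
\end{equation}
There,~\eqref{eq:tube} holds, the run is admissible, and Lemma~\ref{lem:vel} applies. Both $y(t)$ and $y^\circ$ have residuals of averaged norm at most $Ct$ for the current data. By~\eqref{eq:mono} and~\eqref{eq:start},
\[
\av{\gamma-u^\circ}\le Ct\min\Big\{\sqrt{\frac t{\kappa\tau}},\frac t\tau\Big\}\le C\eta mt .
\]
The last step uses the first term of the minimum if $\kappa\ge\kappa_*$. Otherwise it uses the second term and $\bar\kappa m\le\kappa_*s=1$.

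We now pass from $\gamma$ to $\bar u$. For both orientations of each edge, $z_{ij}-z_{ji}\le v_{\lambda_{ij}}-g_{ij}(p,\gamma_i)$. Also $|g_{ij}(p,\gamma_i)|\le C(|\gamma_i-u_i^\circ|+t)$. Hence $\av{z-z\rev}\le C(\eta m+1)t$. The vector $u_i^\circ$ is the projection of $u_i^\circ+\sum_jp_{ij}=w_i+O(t)$ onto
\[
\{u_i:\ g_{ij}(p,u_i)\le g_{ij}(p,u_i^\circ),\ j\in\Nc_i\},
\]
and $g_{ij}(p,u_i^\circ)=O(t)$. Comparing with~\eqref{eq:local} through Lemma~\ref{lem:local}(ii), and using $\sqrt n\le8m$, we get
\begin{equation}\label{eq:slow}
\norm{\bar u-u^\circ}\le C(\eta+1/m)\,m^2t .
\end{equation}
In particular $\norm{\bar u-u^\circ}\le C\eta^2$, while $\av{y-y^\circ}\le CT^2/\tau\le C\eta^4$. For small $\eta$ the inequalities~\eqref{eq:stay} hold with a margin, so the solution extends to $[0,T]$ and satisfies them there.

Choose $\eta$ small and $m$ large, so that $C(\eta+1/m)\le c_2/2$ in~\eqref{eq:slow}. Proposition~\ref{prop:fast} gives
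\begin{equation}\label{eq:euclid}
\norm{\bar u(t)-u^\epsilon(t)}\ge c_2m^2t/2\quad\text{for almost all }t\le T,
\end{equation}
and likewise for $u^0$. The error is at least $cmT\ge c\bar\kappa\tau s^3$, as claimed.
\end{proof}

\subsection{Arbitrary Local Controllers}
A \emph{sampled local controller} acts on robots with distinct labels in $\{1,\dots,N\}$. At each time $k\tau$, a robot reads the label, position, nominal input, and memory of itself and of its neighbors. From these it computes a new memory and an input, held until time $(k+1)\tau$. The rule is any deterministic function. It may depend on $N$, $\tau$, $\epsilon$, and the fixed parameters, but not on the formation. Memory is unlimited and initially contains the robot's own components of the saddle point of~\eqref{eq:qp}. We do not require the CBF conditions to hold. The error of a run is the largest value of $\av{u-u^\epsilon}$ at a sampling time in $[0,T]$.

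\begin{theorem}\longthmtitle{Limit of sampled local controllers}\label{thm:all}
There are constants $N_0,\tau_0>0$ such that, for $N\ge N_0$, $\tau\le\tau_0$, and $\epsilon\in(0,1]$, every sampled local controller has an admissible run with at most $N$ robots and error at least $c\min\{N\tau,\tau^{1/3}\}$. The same holds with $u^0$ as the target.
\end{theorem}
\begin{proof}
Fix an integer $K\ge1$ with $c_2K\ge C_2+3$. Let
\[
m=\lfloor\eta\min\{\sqrt N,\tau^{-1/3}\}\rfloor,\quad M=Km,\quad T=\tau\lfloor m/2\rfloor .
\]
Choose the constant $\eta$ so small that $50M^2\le N$, $M^2T\le c_1$, and $(C_2+1)M^2T\le d$. Then choose $N_0,\tau_0$ so that $m\ge\max\{m_0,3\}$. Label the robots of $\Hc_M$. It contains $K^2$ lattice translates of $\Hc_m$ whose cores cover its core. Regard each translate as a separate team, with inherited labels and with nominal inputs~\eqref{eq:nom} computed from its own edges. Run the controller on these $K^2+1$ teams.

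Suppose that, in each team, $\norm{u-u^\epsilon}\le m^2T$ at every sampling time $t\le T$ up to which the run is admissible. For a team with size parameter $m'\in\{m,M\}$, we claim that
\begin{equation}\label{eq:ind}
\norm{u-u^\circ}\le(C_2+1)m'^2T\le d
\end{equation}
at all sampling times $t\le T$. Indeed, if this holds at all earlier sampling times, then~\eqref{eq:tube} holds on $[0,t]$ and the run is admissible there. Proposition~\ref{prop:fast} and the supposition give~\eqref{eq:ind} at $t$.

In a translate centered at $\nu_0$, only robots with $|\nu-\nu_0|_\infty=2m$ can have neighbors, nominal inputs, or initial memories different from those they have in $\Hc_M$. They are at least $m$ edges away from the core of the translate. By induction, a robot's input at time $k\tau$ is determined by the initial information within $k+1$ edges. Since $\lfloor m/2\rfloor+1<m$, each core robot applies the same input at time $T$ in the translate and in $\Hc_M$. Summing the squares of~\eqref{eq:ind} over the translates shows that, in $\Hc_M$,
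\[
\core{u(T)-u^\circ}\le K(C_2+1)m^2T .
\]
However, Proposition~\ref{prop:fast} gives $\core{u^\epsilon(T)-u^\circ}\ge c_2K^2m^2T$ in $\Hc_M$. Thus $\norm{u(T)-u^\epsilon(T)}\ge2Km^2T$, a contradiction.

Some admissible run therefore has error at least $m^2T/(8M)\ge cm^2\tau$, which is the claim. The argument for $u^0$ is identical.
\end{proof}

We can now state the required timescale separation. Below, $\asymp$ denotes equality up to factors that depend only on $\epsilon$ and the fixed parameters.

\begin{corollary}\longthmtitle{Sharp orders}\label{cor:sharp}
Fix $\epsilon\in(0,1]$, and let $N\ge N_0$ and $\tau\le\tau_0$. Then
\begin{enumerate}
\item $E(N,\tau,1,\epsilon)\asymp\min\{N^{3/2}\tau,\tau^{1/4}\}$;
\item $\inf_{0<\kappa\le1}E(N,\tau,\kappa,\epsilon)\asymp\min\{N\tau,\tau^{1/3}\}$, and $\kappa=\kappa_*$ attains this order;
\item for $\kappa=1$, the worst-case Euclidean error $\norm{\bar u-u^\epsilon}$ over admissible runs with at most $N$ robots lies between $c\min\{N^2\tau,1\}$ and $C\epsilon^{-3/2}N^2\tau$.
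\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For (iii), multiply the bound of Theorem~\ref{thm:upper} by $\sqrt N$, and note that $m^2T=\eta^2\tau m^4$ in~\eqref{eq:euclid}.
\end{proof}

\begin{remark}\longthmtitle{Choice of timescale}
Among $\tau\le\tau_0$ and for small $\delta$, the largest $\tau$ that guarantees a root-mean-square error $\delta$ has order $\max\{\delta N^{-3/2},\delta^4\}$ for the original controller, and $\max\{\delta/N,\delta^3\}$ after rescaling. For the inequality $\norm{\bar u-u^\epsilon}\le\delta$ that appears in~\cite[Proposition V.3(ii)]{MNC}, the original controller needs order $\delta/N^2$. \demo
\end{remark}

\begin{remark}\longthmtitle{Scope of the results}
Admissibility is a hypothesis of the upper bound: we do not claim that~\eqref{eq:flow} keeps a formation pointed or its speeds bounded. For the lower bounds it is verified. These bounds concern the largest error over time and are realized during a short initial interval. The stability hypothesis of~\cite[Proposition V.3(ii)]{MNC} is neither used nor verified here. Finally,~\eqref{eq:flow} runs in continuous time. With $\kappa=\kappa_*$ its error has the order in Theorem~\ref{thm:all}, but we have not analyzed a sampled implementation of it. \demo
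\end{remark}

\section{Conclusions}
For planar collision avoidance, local feasibility under every split of the constraints amounts to pointedness. Combined with the absence of crossings and uniform bounds on lengths and angles, it limits the ill-conditioning of the centralized program to order $\sqrt N$. Along admissible runs and for fixed regularization, this gives the exact order of the tracking error of the controller in~\cite{MNC}. Rescaling the cost gains a factor of up to $\sqrt N$, and the re-entrant honeycomb shows that no sampled local controller gains more. Questions that remain open include obstacle constraints, formations in three dimensions, and the sharp dependence on $\epsilon$.

\end{document}
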